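# Uniform MMD Approximation: Embedding All Policies with an Optimal Number of Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features give Quality-Diversity algorithms a way to compare policies, because distances between policy embeddings approximate the Maximum Mean Discrepancy (MMD) between occupancy measures. The guarantee behind AutoQD, however, concerns one pair of policies fixed before the features are drawn. We prove that for state-action vectors in a $d$-dimensional ball whose radius is a bounded multiple of the kernel width, $O((d+\log(1/\beta))/\varepsilon^2)$ features preserve the MMD up to $\varepsilon$ between all pairs of distributions at once, with probability $1-\beta$. Earlier uniform MMD bounds control the squared distance and need order $d/\varepsilon^4$ features for this conclusion. We also prove that order $d/\varepsilon^2$ random Fourier features are necessary, and that no other mean embedding does better when $1/\varepsilon$ is polynomial in $d$.

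## 1 Introduction

Quality-Diversity (QD) optimization searches for many good solutions that behave differently, so it depends on a reliable notion of behavioral distance. AutoQD (Hedayatian & Nikolaidis, 2025) obtains one by averaging $D$ random Fourier features over the state-action pairs that a policy visits. Its main theorem states that the embeddings $\phi_1,\phi_2$ of two policies, computed from $n$ samples of their occupancy measures $\rho_1,\rho_2$, satisfy

$$\Pr\Big[\big|\|\phi_1-\phi_2\|-\mathrm{MMD}(\rho_1,\rho_2)\big|\ge\tfrac34\varepsilon\Big]\le 2e^{-nc\varepsilon^2}+O\Big(\varepsilon^{-2}e^{-\frac{D\varepsilon^2}{64(d+2)}}\Big)+6e^{-n\varepsilon^2/8}.\tag{1}$$

This statement does not cover the way the embeddings are used. The features are drawn once, and the optimizer then selects policies by looking at them. A guarantee for such policies should hold for all distributions simultaneously. Uniform kernel approximation gives one for the *squared* MMD (Sutherland & Schneider, 2015; Dutta & Dutta, 2026b), but taking square roots turns the rate $D^{-1/2}$ into $D^{-1/4}$. The same issue affects the proof of (1). Its last step uses $|a^2-b^2|\le4|a-b|$ in the wrong direction, so the argument only bounds the error in squared distances.

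In this paper, we determine the uniform error of the distance itself. When the kernel width is comparable to the radius of the state-action space, this error has order $\sqrt{d/D}$, with no logarithmic factor.

The difficulty comes from pairs of distributions that only a few rare features tell apart. Our main observation is that, for Gaussian frequencies, such a difference must be carried by Hermite components of high degree. These components range over a very small set.

We make three contributions: (1) a uniform approximation bound in which $d$ no longer divides the exponent (Theorem 1); (2) a guarantee for adaptively chosen policies and trajectory embeddings (Corollary 1); and (3) matching lower bounds, for random Fourier features and for arbitrary feature maps (Theorem 2).

## 2 Background

### 2.1 Occupancy measures and policy embeddings

In a Markov decision process with discount factor $\gamma$, let $x_t\in\mathbb R^d$ be the state-action vector at time $t$ under a policy $\pi$. The occupancy measure of $\pi$ is $\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t)$. The random feature map of Rahimi & Recht (2007) is

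$$\phi(x)=\sqrt{2/D}\,\big(\cos(w_i^Tx+b_i)\big)_{i=1}^D,$$

with independent $w_i\sim\mathcal N(0,\sigma^{-2}I)$ and $b_i\sim\mathcal U(0,2\pi)$. We write $\Phi\mu=\int\phi\,d\mu$.

AutoQD considers two estimates of $\Phi\rho^\pi$. The first, $\phi^\pi$, averages $\phi$ over $n$ i.i.d. samples from $\rho^\pi$. The second, $\psi^\pi$, averages $(1-\gamma)\sum_{t=0}^T\gamma^t\phi(x_t)$ over $n$ independent rollouts.

### 2.2 Maximum mean discrepancy

Let $k(x,y)=\exp(-\|x-y\|^2/(2\sigma^2))$. For a finite signed measure $\mu$, let $\|\mu\|_k^2=\iint k\,d\mu\,d\mu$. Then $\mathrm{MMD}(P,Q)=\|P-Q\|_k$ and $\mathbb E\|\Phi\mu\|^2=\|\mu\|_k^2$.

Throughout, $B\subset\mathbb R^d$ is a closed ball of radius $R\sigma$ with $R\ge1$. We study the *uniform distortion*

$$\Delta_B=\sup_{P,Q}\big|\|\Phi P-\Phi Q\|-\mathrm{MMD}(P,Q)\big|,$$

where $P$ and $Q$ range over all probability measures on $B$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

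## 3 Method

We leave the embedding unchanged and analyze it in two stages. We first bound $\Delta_B$, and then apply that bound to the empirical measures collected by the optimizer.

### 3.1 Uniform approximation via random features

Define

$$\Lambda(\varepsilon)=d\,\log(eR)\,\min\{R^2,\ \log(e/\varepsilon)\}.$$

**Theorem 1 (Uniform MMD Approximation).** *For all $d,D\ge1$, $R\ge1$ and $\varepsilon\in(0,1]$,*

$$\Pr[\Delta_B\ge\varepsilon]\le\exp\big(C\Lambda(\varepsilon)-cD\varepsilon^2\big).$$

The proof is in Appendix A.

For bounded $R$, the theorem says that $D=O((d+\log(1/\beta))/\varepsilon^2)$ features serve every pair of distributions with probability $1-\beta$. In comparison, (1) asks for order $d\varepsilon^{-2}\log(1/(\varepsilon\beta))$ features for a single pair. Bounded $R$ is the natural regime for AutoQD, which sets $\sigma=\sqrt d$: the cube $[-R,R]^d$ then lies in a ball of radius $R\sigma$ in every dimension.

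### 3.2 Application: adaptively chosen policies

**Corollary 1 (Adaptive Policies).** *Suppose all state-action vectors lie in $B$. Let $\pi_1,\dots,\pi_M$ be chosen in turn, each depending arbitrarily on the features and on earlier data. Let each be embedded using $n$ fresh samples. Then for $\varepsilon\in(0,1]$,*

$$\Pr\Big[\max_{j,l}\big|\|\phi^{\pi_j}-\phi^{\pi_l}\|-\mathrm{MMD}(\rho^{\pi_j},\rho^{\pi_l})\big|\ge\varepsilon\Big]\le e^{C\Lambda(\varepsilon)-cD\varepsilon^2}+2Me^{-n\varepsilon^2/64}.$$

*The same bound holds for $\psi^\pi$, with the threshold on the left raised to $\varepsilon+2\sqrt2\gamma^{T+1}$.*

In particular, the number of features need not grow with the length of the search. Appendix B gives the proof. It also records a routine argument for the setting of (1): for two policies fixed in advance, with arbitrary supports, the error is at least $\varepsilon$ with probability at most

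$$2e^{-D\varepsilon^2/32}+4e^{-n\varepsilon^2/64}.\tag{2}$$

The dimension is therefore a cost of uniformity alone. We next show that this cost cannot be avoided.

## 4 Lower bounds

**Theorem 2 (Optimality).**

*(a) For every integer $a\ge1$ there is $c_a>0$ with the following property. If $D\le(2d)^a$, then for every map $\phi:B\to\mathbb R^D$ there are finitely supported probability measures $P,Q$ on $B$ with*

$$\int\phi\,dP=\int\phi\,dQ\qquad\text{and}\qquad\mathrm{MMD}(P,Q)\ge c_a\min\{1,\sqrt{d/D}\}.$$

*(b) For random Fourier features and all $d,D\ge1$, we have $\Pr\big[\Delta_B\ge c\min\{1,\sqrt{d/D}\}\big]\ge c$.*

The proof is in Appendix C.

Since $\Delta_B\le2\sqrt2$, Theorems 1 and 2(b) together give

$$\mathbb E\Delta_B\asymp\min\{1,\sqrt{d/D}\}$$

for all $d$ and $D$, with constants depending only on $R$. Part (a) shows that, in polynomial dimension, designed or learned features can gain at most a constant factor. Both lower bounds apply to policies, because every distribution on $B$ is an occupancy measure of the one-state process with action set $B$.

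## 5 Related work

**Random features for the MMD.** Uniform kernel approximation goes back to Rahimi & Recht (2007) and was sharpened by Sriperumbudur & Szabó (2015). Sutherland & Schneider (2015) give uniform bounds and dimension-free fixed-pair bounds for the squared MMD.

The closest recent results are by Dutta & Dutta (2026a; 2026b). With sine-cosine features, $O(\varepsilon^{-2}(d+\log(V/\beta)))$ frequencies preserve all squared MMDs up to $4\varepsilon$, where $d$ is an intrinsic dimension and $V$ is a volume parameter. For the distance itself this gives order $d/\varepsilon^4$. They also prove an $\Omega(d/\varepsilon^2)$ bound for relative error between points, of which Theorem 2(b) is an additive counterpart.

**Sketching distributions.** Gribonval et al. (2021) and Belhadji & Gribonval (2023) obtain relative error over structured families such as mixtures. Phillips & Tai (2020) use the tensor expansion of the Gaussian kernel to build a different sketch, with almost relative error. Our guarantee is additive and covers all distributions on the ball. The packing argument for Theorem 2(a) adapts the approach of Foucart et al. (2010) to Gelfand widths.

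**Restricted isometries.** Our problem is a continuous relative of the restricted isometry problem (Rudelson & Vershynin, 2008). Applied to a net of $B$, Theorem 1.1 of Brugiapaglia et al. (2021) leads to order $d\varepsilon^{-2}\log(R/\varepsilon)\log^2(1/\varepsilon)$ features. Theorem 1 improves this count for every $R$.

Splitting a function by amplitude is due in this context to Bourgain (2014) and Haviv & Regev (2017). Burstein et al. (2026) save a logarithm for flat orthogonal transforms by charging the corrections at all amplitudes to one relative-entropy potential. We use this idea in Lemma 4, and a single-scale form appears in Zhang (2002). The logarithm that remains in their bound is necessary for Walsh matrices (Błasiok et al., 2019). We remove it by using the Gaussian law of the frequencies.

**Information-theoretic tools.** We also use sample compression (Littlestone & Warmuth, 1986), Maurey's sampling method (Pisier, 1981), and Gaussian smoothing as in PAC-Bayes bounds (Langford & Shawe-Taylor, 2002). Controlling selection bias by mutual information is due to Russo & Zou (2016), with chained and conditional forms by Asadi et al. (2018) and Steinke & Zakynthinou (2020).

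## 6 Conclusion

When the kernel width matches the scale of the state-action space, order $d/\varepsilon^2$ random Fourier features are necessary and sufficient to preserve the MMD between all policies.

**Limitations.** Our bounds match in $d$ and $\varepsilon$ only for bounded $R$. For large $R$ they differ by the factor $\log(eR)\min\{R^2,\log(e/\varepsilon)\}$. Some restriction on the distributions is needed, because $\phi$ is almost periodic. The constants are large and have not been optimized. Like (1), our results concern the embeddings before AutoQD projects them to behavior descriptors.

**Future work.** It remains open whether order $d\log(eR)/\varepsilon^2$ features suffice for every $R$, and whether a moment condition can replace bounded support.

## A Proof of Theorem 1

The proof has the following steps.

1. We restate the problem as a comparison of empirical and population $L^2$ norms (A.1).
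2. We bound the error in the squared norm over functions of norm at most $r$. To do so, we
   - (a) use Hermite expansions to treat very small $r$ and to build small nets (A.2),
   - (b) construct a strongly convex potential (A.3),
   - (c) encode each function by short messages, one for each amplitude (A.4),
   - (d) use the messages to bound the symmetrized process (A.5).
3. We combine the radii and pass to unsquared norms (A.6).

Besides Pinsker's inequality and the chain rule for relative entropy, we use four standard results. The first two are in Ledoux & Talagrand (1991). Below, $\omega_1,\dots,\omega_D$ are independent uniform signs.

- **Symmetrization and contraction.** The expected supremum of the absolute centered empirical means of a class is at most twice that of its signed empirical means. Applying 1-Lipschitz maps that fix $0$ to the coordinates $z_i$ increases $\mathbb E\sup_z|\sum_i\omega_iz_i|$ by a factor of at most 2.
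- **Sudakov's inequality.** A subset of a Hilbert space with Gaussian width $W$ can be partitioned into at most $\exp(CW^2/u^2)$ sets of diameter at most $u$.
- **Hypercontractivity** (Nelson, 1973). A polynomial $u$ of degree $m$ in Gaussian variables satisfies $\|u\|_p\le(p-1)^{m/2}\|u\|_2$ for $p\ge2$.
- **Talagrand's inequality** (Bousquet, 2002). Consider $[0,1]$-valued functions with second moments at most $v$. The supremum $Z$ of their absolute centered empirical means over $D$ samples satisfies $\Pr[Z\ge2\mathbb EZ+u]\le\exp(-cD\min\{u^2/v,u\})$.

### A.1 Reduction

We rescale so that $\sigma=1$ and center $B$ at the origin. The translation only shifts the phases and does not change their law. The maps $\phi$ and $x\mapsto k(x,\cdot)$ are uniformly continuous. It therefore suffices to treat measures on a finite set $X\subset B$, with bounds independent of $X$, and then let $X$ increase to a dense set.

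Let $\nu$ be the law of $\xi=(w,b)$ and let $\nu_D$ be the empirical measure of $\xi_1,\dots,\xi_D$. Write $\|\cdot\|_p$ for the $L^p(\nu)$ norm and $\|\cdot\|_\infty$ for the supremum norm. Let $\Theta$ be the simplex of probability vectors on $X\times\{\pm1\}$, and define

$$f_\theta(\xi)=\sum_{x,\varsigma}\theta(x,\varsigma)\,\varsigma\cos(w^Tx+b)\in[-1,1].$$

Taking $\theta(\cdot,1)=P/2$ and $\theta(\cdot,-1)=Q/2$ gives

$$\|\Phi P-\Phi Q\|^2=8\,\nu_Df_\theta^2,\qquad\mathrm{MMD}^2(P,Q)=8\,\nu f_\theta^2.\tag{3}$$

For $r\in(0,1]$, let

$$\Theta_r=\{\theta:\|f_\theta\|_2\le r\},\qquad Z_r=\sup_{\theta\in\Theta_r}|(\nu_D-\nu)f_\theta^2|.$$

### A.2 Hermite expansions

Let $h_\alpha$ be the orthonormal Hermite polynomials. The generating function $e^{\mathrm iw^Tx}=e^{-\|x\|^2/2}\sum_\alpha\mathrm i^{|\alpha|}x^\alpha h_\alpha(w)/\sqrt{\alpha!}$ gives

$$f_\theta=\sum_{m\ge0}\cos(b+m\pi/2)\,u_m(w),$$

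where

$$u_m=\sum_{x,\varsigma}\theta(x,\varsigma)\,\varsigma\,u_m^x,\qquad u_m^x=e^{-\|x\|^2/2}\sum_{|\alpha|=m}\frac{x^\alpha h_\alpha}{\sqrt{\alpha!}}.$$

The polynomials $u_m^x$ have the same inner products as the tensors $e^{-\|x\|^2/2}x^{\otimes m}/\sqrt{m!}$. Averaging over $b$ shows that $2\|f_\theta\|_2^2=\sum_m\|u_m\|_2^2$. Hence, for $\theta\in\Theta_r$,

$$\|u_m\|_2\le\bar u_m:=\min\{\sqrt2\,r,\ R^m/\sqrt{m!}\}.\tag{4}$$

**Lemma 1.** *There is $r_*=e^{-C(d+R^2)}$ such that, for all $r\in(0,1]$,*

$$\sup_{\theta\in\Theta_r}\|f_\theta\|_4^4\le r^3/r_*\qquad\text{and}\qquad\mathbb EZ_r\le r\sqrt{r/(r_*D)}.$$

*Proof.* Write $f_\theta=\sum_\alpha c_\alpha e_\alpha$ with $e_\alpha=\cos(b+|\alpha|\pi/2)h_\alpha(w)$. For $|\alpha|=m$ we have $|c_\alpha|\le\bar u_m$ and $\|e_\alpha\|_4\le2^m$, and there are at most $2^{m+d}$ such $\alpha$.

Put $\Sigma=2^d\sum_m4^m\bar u_m$. Then $\|f_\theta\|_4\le\Sigma$, and

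$$\mathbb EZ_r\le\sum_{\alpha,\alpha'}\bar u_{|\alpha|}\bar u_{|\alpha'|}\,\mathbb E|(\nu_D-\nu)(e_\alpha e_{\alpha'})|\le\Sigma^2/\sqrt D.$$

By (4), $\bar u_m\le(\sqrt2r)^{3/4}(R^{2m}/m!)^{1/8}$. The exponential series gives $R^{2m}/m!\le8^{-8m}e^{8^8R^2}$. Thus $\Sigma\le r^{3/4}e^{C(d+R^2)}$, which proves both claims. ∎

Let $j_0=\lceil C_1R^2\rceil$, where $C_1\ge30$ is a sufficiently large absolute constant.

**Lemma 2.** *For each $j\ge j_0$ there is a set $\mathcal C_j\subset\Theta_r$ with $\log|\mathcal C_j|\le Cd\,16^{-j}r^{-2}$ such that every $\theta\in\Theta_r$ has some $\theta'\in\mathcal C_j$ with $\|f_\theta-f_{\theta'}\|_{26}\le5\cdot2^{j/2}r$.*

*Proof.* For unit vectors, $\|x^{\otimes m}-y^{\otimes m}\|^2=2(1-\langle x,y\rangle^m)\le m\|x-y\|^2$. Gaussian width does not change on taking convex hulls. By Slepian's comparison inequality, the set of all possible $u_m$ therefore has width at most $C\sqrt{md}\,R^m/\sqrt{m!}$ for $m\ge1$.

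For each $m>j/5$, partition this set into parts of diameter at most $10^{-m}r$ by Sudakov's inequality. Take the common refinement of the induced partitions of $\Theta_r$. For $C_1$ large, the logarithm of the number of cells is at most

$$\frac{Cd}{r^2}\sum_{m>j/5}\frac{m(100R^2)^m}{m!}\le\frac{Cd}{r^2}\sum_{m>j/5}\Big(\frac{200eR^2}{m}\Big)^m\le\frac{Cd}{r^2}\sum_{m>j/5}2^{-20m}\le\frac{Cd}{r^2}16^{-j}.$$

Choose one point from each cell. For two points in the same cell, hypercontractivity and (4) give

$$\|f_\theta-f_{\theta'}\|_{26}\le\sum_{m\le j/5}5^m\,2\sqrt2\,r+\sum_{m>j/5}2^{-m}r\le5\cdot2^{j/2}r.\qquad∎$$

### A.3 A strongly convex potential

Let $A=C_2(d+R^2)$ with $C_2$ sufficiently large, and let $g_\theta=f_\theta\mathbf 1\{\|w\|^2\le A\}$.

**Lemma 3.**

*(a) $\mathbb E\sup_\theta|(\nu_D-\nu)(f_\theta^2-g_\theta^2)|\le r_*/\sqrt D$.*

*(b) There are functions $\varphi_y$ with $|\varphi_y|\le2$, probability measures $q_\theta$ depending affinely on $\theta$, and a probability measure $\bar q$ such that*

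$$g_\theta=\int\varphi_y\,dq_\theta(y),\qquad\Psi(\theta):=\mathrm{KL}(q_\theta\|\bar q)\le L:=Cd\log(eR).$$

*(c) Every random $\theta\in\Theta$ satisfies $\mathbb E\Psi(\theta)-\Psi(\mathbb E\theta)\ge\frac18\mathbb E\|g_\theta-g_{\mathbb E\theta}\|_\infty^2$.*

*Proof.* (a) Symmetrize and remove the square by contraction. The resulting supremum is attained at a vertex of $\Theta$. Separate the terms $\cos b_i$, and apply contraction to $t\mapsto\cos(t+b_i)-\cos b_i$. This bounds the left side by

$$CD^{-1/2}\Big(\mathbb E\big[(1+R^2\|w\|^2)\mathbf 1\{\|w\|^2>A\}\big]\Big)^{1/2}.$$

The expectation is at most $8R^2e^{-A/8}\,\mathbb Ee^{\|w\|^2/4}=8R^22^{d/2}e^{-A/8}$. This is small enough when $C_2$ is large.

(b) Draw $(x,\varsigma)\sim\theta$ and $x'\sim\mathcal N(x,I/A)$, and let $q_\theta$ be the law of $y=(x',\varsigma)$. The function

$$\varphi_y(\xi)=\varsigma\,e^{\|w\|^2/(2A)}\cos(w^Tx'+b)\,\mathbf 1\{\|w\|^2\le A\}$$

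is bounded by $\sqrt e$ and has mean $g_\theta(\xi)$. Let $\bar q$ be the product of $\mathcal N(0,(1/A+R^2/d)I)$ and a uniform sign. Convexity and the formula for Gaussian relative entropy give $\Psi\le\log2+\frac d2\log(1+AR^2/d)\le L$.

(c) The left side equals $\mathbb E\,\mathrm{KL}(q_\theta\|q_{\mathbb E\theta})$. Apply Pinsker's inequality and $|\varphi_y|\le2$. ∎

The function $\Psi$ is lower semicontinuous, so it has a minimizer $\theta_K$ on each nonempty compact convex set $K\subset\Theta$. Write $g_K=g_{\theta_K}$. Applying (c) to the uniform distribution on $\{\theta,\theta_K\}$ gives

$$\Psi(\theta)-\min_K\Psi\ge\tfrac1{16}\|g_\theta-g_K\|_\infty^2\qquad(\theta\in K).\tag{5}$$

In particular, $K$ determines $g_K$. Also, if shrinking $K$ changes $g_K$ by $u$ at some point, then $\min_K\Psi$ rises by at least $u^2/16$. This minimum always lies in $[0,L]$.

### A.4 Encoding by amplitude

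Fix $r=2^{-J}$ with an integer $J\ge0$. For $0\le j\le J$, put

$$s_j=2^jr,\qquad\lambda_j=2+(j-j_0)_+.$$

Then

$$L\sum_{j=0}^J\lambda_j^{-2}\le CL\min\{j_0,J+1\}\le C\Lambda(r).\tag{6}$$

Let $\theta=\theta(\xi,\omega)$ be a measurable maximizer of $\sum_i\omega_ig_\theta(\xi_i)^2$ over $\Theta_r$, and let $g=(g_\theta(\xi_i))_{i\le D}$. Let $\mathcal W$ consist of $\xi_1,\dots,\xi_D$ and an independent infinite stream of i.i.d. uniform indices from $\{1,\dots,D\}$. The signs $\omega$ are independent of $\mathcal W$.

Operations on vectors are coordinatewise, and we identify a function of $\xi$ with its vector of sample values. For a random vector $z$, write

$$\|z\|_{(p)}=\Big(\mathbb E\,\frac1D\sum_i|z_i|^p\Big)^{1/p}.$$

**Lemma 4.** *There are discrete messages $Y_0,\dots,Y_{J-1}$, vectors $p_0,\dots,p_J$, and nonnegative vectors $\zeta',\zeta''$, all functions of $(\theta,\mathcal W)$, with the following properties. The vector $p_j$ is determined by $\mathcal W$ and $Y_{\ge j}=(Y_l)_{l\ge j}$. Moreover:*

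*(i) the conditional entropies $H_j=H(Y_{\ge j}\mid\mathcal W)$ satisfy $\sum_j\lambda_j^2s_j^2H_j\le C\Lambda(r)$;*

*(ii) $p_J=0$, $|p_j-p_{j+1}|\le3s_j$, and $|g-p_j|\le s_j+\zeta'+\zeta''$;*

*(iii) $\|\zeta'\|_{(4)}\le Cr$ and $\|\zeta''\|_{(2)}^2\le CL/D$.*

*Proof.* We first construct approximations $a_j$ and control their error sets

$$E_j=\{i:|g_i-a_{j,i}|>s_j\}.$$

Put $a_J=0$. Since $s_J=1$, the set $E_J$ is empty.

**Step 1: Low amplitudes.** Let $j_1=\min\{j_0,J\}$. Start with $K=\Theta$ and process $j=j_1-1,\dots,0$, keeping $K$ from one stage to the next. At stage $j$, call $i$ *bad* if $|g_\theta-g_K|(\xi_i)>s_j$.

While more than $2^{-5j}D$ indices are bad, continue reading the stream until a bad index $i$ appears. Let $\varsigma$ be the sign of $(g_\theta-g_K)(\xi_i)$. Using the current $g_K$, replace $K$ by

$$\{\theta'\in K:\varsigma(g_{\theta'}-g_K)(\xi_i)\ge s_j\}.$$

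This set still contains $\theta$. When the stage ends, set $a_j=g_K$. If stage $j$ makes $t_j$ updates, then (5) gives $\sum_jt_js_j^2\le16L$.

The message $Y_j$ lists the waiting times and signs of stage $j$. Given $\mathcal W$, the messages allow the procedure to be replayed. Conditionally on $\theta$, the features and the stream read so far, each waiting time is geometric with mean at most $2^{5j}$. A prefix code using $C\log(2u)$ bits for a waiting time $u$ shows that

$$H(Y_j\mid\mathcal W)\le C\big(1+(j+1)\mathbb Et_j\big).$$

Since $\lambda_j=2$ at these levels,

$$\sum_{j<j_1}\lambda_j^2s_j^2H(Y_j\mid\mathcal W)\le C(1+j_1L)\le C\Lambda(r).$$

**Step 2: High amplitudes.** For $j_0\le j<J$, let $Y_j\in\mathcal C_j$ be the point given by Lemma 2, and set $a_j=g_{Y_j}$. Then

$$\sum_{j\ge j_0}\lambda_j^2s_j^2\log|\mathcal C_j|\le Cd\sum_j(2+j)^24^{-j}\le Cd.\tag{7}$$

Now $H_j\le\sum_{l\ge j}H(Y_l\mid\mathcal W)$ and $\sum_{j\le l}\lambda_j^2s_j^2\le2\lambda_l^2s_l^2$. Together with Step 1, this proves (i).

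**Step 3: Errors at high amplitudes.** We claim that

$$\mathbb E\sum_{j_0\le j<J}s_j^2\big(|E_j|-2^{-5j}D\big)_+\le CL.\tag{8}$$

To prove this we run a second descent, which is not part of the messages. Start again with $K=\Theta$ and process $j=J-1,\dots,j_0$. At the start of stage $j$, add the convex constraint $\|g_{\theta'}-a_j\|_{26}\le5\cdot2^{j/2}r$ to $K$. Then, while some $i\in E_j$ has $|g_K-a_j|(\xi_i)\le s_j/2$, add the constraint

$$\varsigma(g_{\theta'}-a_j)(\xi_i)\ge s_j,\qquad\varsigma=\operatorname{sign}(g_\theta-a_j)(\xi_i).$$

The point $\theta$ stays in $K$, and no index is used twice in one stage. Let $t_j$ now denote the number of indices used at stage $j$. By (5),

$$\sum_jt_js_j^2\le64L.\tag{9}$$

At the end of stage $j$, every $i\in E_j$ satisfies $|g_K-a_j|(\xi_i)>s_j/2$.

A *record of level $j$* specifies, for each $l\in[j,J)$, a point of $\mathcal C_l$ and a set of $t_l$ indices with signs. Together with the features at those indices, it determines $a_j$ and the constraint set $K$. Let $N$ be the number of indices outside the record at which $|g_K-a_j|>s_j/2$, with $N=0$ if $K$ is empty. For the record produced by the descent,

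$$|E_j|\le N+\sum_{l\ge j}t_l.$$

Fix any record and condition on the features at its indices. By Markov's inequality, each other index is counted in $N$ independently, with probability at most

$$(10\cdot2^{-j/2})^{26}\le e^{-2}2^{-10j}.$$

Let $\eta(t)=t\log(eD/t)$ with $\eta(0)=0$. On $[0,D]$ this function is increasing and at least $t$. For integers $t\in[2^{-5j}D,D]$, the binomial tail bound gives

$$\Pr[N\ge t]\le\Big(\frac{eD}{t}\,e^{-2}2^{-10j}\Big)^t\le e^{-\eta(t)}.$$

Give each record the length

$$\mathrm{len}=\sum_{l\ge j}\big(\log|\mathcal C_l|+3\eta(t_l)+2\big).$$

Since $\binom Dt\le e^{\eta(t)}$, we have $\sum_t\binom Dt2^te^{-3\eta(t)-2}\le1/2$. The sum of $e^{-\mathrm{len}}$ over all records of all levels is therefore at most 1. By a union bound, there is a random variable $U\ge0$ with $\Pr[U>u]\le e^{-u}$ such that every record satisfies

$$N\le2^{-5j}D\qquad\text{or}\qquad\eta(N)\le\mathrm{len}+U.$$

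Consider the second case. For $x\in(0,1]$,

$$\eta(xN)\le x\log(e/x)\,\eta(N)\le2\sqrt x\,\eta(N).$$

If $t_l\le c2^{j-l}N$ for all $l\ge j$, with $c$ small, this gives $3\sum_l\eta(t_l)\le\eta(N)/2$. It follows that

$$N\le\eta(N)\le2\sum_{l\ge j}(\log|\mathcal C_l|+2)+2U.$$

Otherwise $N\le c^{-1}2^{l-j}t_l$ for some $l\ge j$. In every case,

$$|E_j|\le2^{-5j}D+C\sum_{l\ge j}\big(2^{l-j}t_l+\log|\mathcal C_l|+1\big)+CU.$$

Subtract $2^{-5j}D$, multiply by $s_j^2=4^{j-l}s_l^2$, and sum over $j$. Then (7), (9), $\sum_js_j^2\le2$ and $\mathbb EU\le1$ give (8).

**Step 4: Clipping.** Put $p_J=0$. Let $p_{j,i}$ be the point of $[p_{j+1,i}-3s_j,\ p_{j+1,i}+3s_j]$ nearest to $a_{j,i}$.

If $i$ lies in no $E_l$ with $l\ge j$, downward induction gives $p_{j,i}=a_{j,i}$, so $|g_i-p_{j,i}|\le s_j$. Otherwise let $l\ge j$ be the largest level with $i\in E_l$. Then

$$|g_i-p_{j,i}|\le s_{l+1}+3(s_j+\dots+s_l)\le8s_l.$$

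Call a level $l$ *light* if $|E_l|\le2\cdot2^{-5l}D$. All levels of Step 1 are light. Let $\zeta'$ be the maximum of $8s_l\mathbf 1_{E_l}$ over the light levels and $\zeta''$ the maximum over the others, with empty maxima equal to zero. This proves (ii).

Finally, $\|\zeta'\|_{(4)}^4\le C\sum_ls_l^42^{-5l}\le Cr^4$. At a level that is not light, $|E_l|\le2(|E_l|-2^{-5l}D)$, so (8) gives $\|\zeta''\|_{(2)}^2\le CL/D$. ∎

### A.5 The error at one radius

**Lemma 5.** *For $r=2^{-J}$ and $\delta=\sqrt{\Lambda(r)/D}$, we have $\mathbb EZ_r\le C(r\delta+\delta^2)$.*

*Proof.* Lemma 1 covers $r\le r_*$. For $r>r_*$, Lemma 3(a) reduces the claim to the same bound on

$$\mathcal Z=\mathbb E\sup_{\theta\in\Theta_r}|(\nu_D-\nu)g_\theta^2|.$$

The class contains the zero function, so symmetrization gives $\mathcal Z\le\frac4D\mathbb E\sum_i\omega_ig_i^2$.

We will use the following fact twice. Let $Y$ be any random element. Reveal some of the signs, without repetition, in an order determined by $(\mathcal W,Y)$. Let $\bar\omega_i$ be the conditional mean of $\omega_i$ given $(\mathcal W,Y)$ and the previously revealed signs, with $\bar\omega_i=0$ for unrevealed indices. The chain rule and Pinsker's inequality give

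$$\sum_i\mathbb E\bar\omega_i^2\le2I(\omega;Y\mid\mathcal W).\tag{10}$$

By Jensen's inequality, (10) also holds for $\bar\omega_i=\mathbb E[\omega_i\mid\mathcal W,Y]$.

**Step 1: Assigning a level to each feature.** Let $\tau_i$ be the largest $j\ge1$ with $|p_{j,i}|>\lambda_js_j$, or $0$ if there is none. Put $v_i=p_{\tau_i,i}$ and $S_j=\{i:\tau_i=j\}$. The sets $S_j$ partition the indices. Both $S_j$ and the values of $v$ on it are determined by $(\mathcal W,Y_{\ge j})$.

The maximality of $\tau_i$ and Lemma 4(ii) give

$$|v|\le C\lambda_\tau s_\tau,\qquad\lambda_\tau s_\tau\le|v|+2r,\qquad|g-v|\le s_\tau+\zeta'+\zeta''.\tag{11}$$

Since $\lambda_\tau\ge2$, the last two inequalities imply $|v|\le2(|g|+r+\zeta'+\zeta'')$. With $V=\|g\|_{(2)}+r+\delta$, we obtain

$$\|v\|_{(2)}+\|\lambda_\tau s_\tau\|_{(2)}\le CV.\tag{12}$$

We now treat the two terms of $g^2=v(2g-v)+(g-v)^2$.

**Step 2: The term linear in $g$.** Define a filtration that starts from $\mathcal W$ and runs through $j=J,\dots,0$. At stage $j$ it first reveals $Y_j$, if $j<J$. It then reveals $\omega_i\mathbf 1\{i\in S_j\}$ for $i=1,\dots,D$ in turn.

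Let $g^-_{j,i}$ and $g^+_{j,i}$ be the conditional means of $g_i$ just before and just after step $(j,i)$. Let $\bar\omega_{j,i}$ be the conditional mean of $\omega_i\mathbf 1\{i\in S_j\}$ just before that step.

The conditional means of $\theta$ form a martingale in $\Theta$, and $g_\theta$ is affine in $\theta$. Summing Lemma 3(c) along this martingale, and applying (10) with $Y=Y_{\ge j}$, gives

$$\sum_{j,i}\mathbb E(g^+_{j,i}-g^-_{j,i})^2\le8L,\qquad\sum_i\mathbb E\bar\omega_{j,i}^2\le2H_j.$$

By the tower property,

$$\mathbb E\big[\mathbf 1_{i\in S_j}\omega_iv_i(2g_i-v_i)\big]=2\,\mathbb E\big[\mathbf 1_{i\in S_j}\omega_iv_i(g^+_{j,i}-g^-_{j,i})\big]+\mathbb E\big[\bar\omega_{j,i}v_i(2g_i-v_i)\big].$$

Sum over $(j,i)$ and divide by $D$. Since the sets $S_j$ are disjoint, Cauchy–Schwarz bounds the first terms by $2\sqrt{8L/D}\,\|v\|_{(2)}\le C\delta V$.

For the second terms, note that $|\bar\omega_{j,i}|\le\mathbf 1_{i\in S_j}$. On $S_j$, (11) gives

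$$|v(2g-v)|\le C\lambda_js_j(\lambda_js_j+\zeta')+2|v|\zeta''.$$

The second terms therefore contribute at most

$$C\sum_j\lambda_js_j\sqrt{H_j/D}\,\big\|(\lambda_\tau s_\tau+\zeta')\mathbf 1_{S_j}\big\|_{(2)}+2\|v\|_{(2)}\|\zeta''\|_{(2)}.$$

This is at most $C\delta V$ by Cauchy–Schwarz, Lemma 4 and (12).

**Step 3: The quadratic remainder.** Fix $j$. Given $(\mathcal W,\omega)$, draw two independent batches of $s_j^{-2}$ i.i.d. points from $q_\theta$. Let $\hat g$ and $\hat g'$ be the averages of $\varphi_y$ over the two batches. The vector

$$z=\mathbf 1_{S_j}(\hat g-v)(\hat g'-v)$$

has conditional mean $\mathbf 1_{S_j}(g-v)^2$.

Let $Y$ consist of the batches and $Y_{\ge j}$, so that $(\mathcal W,Y)$ determines $z$. Comparing the law of the batches with a product of copies of $\bar q$ gives

$$I(\omega;Y\mid\mathcal W)\le2Ls_j^{-2}+H_j.$$

By (11), $|z|\le z'+C\mathbf 1_{S_j}(\zeta'')^2$, where

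$$z'=C\mathbf 1_{S_j}\big(s_j^2+(\hat g-g)^2+(\hat g'-g)^2+(\zeta')^2\big).$$

Given $(\mathcal W,\omega)$, each coordinate of $\hat g-g$ is an average of $s_j^{-2}$ bounded, independent, centered variables. Its fourth moment is thus at most $Cs_j^4$, and the same holds for $\hat g'-g$. Hence

$$\|z'\|_{(2)}\le C\big(s_j^2\|\mathbf 1_{S_j}\|_{(2)}+r^2\big).$$

In $\mathbb E\omega_iz_i$ we may replace $\omega_i$ by $\mathbb E[\omega_i\mid\mathcal W,Y]\in[-1,1]$. Then (10) gives

$$\frac1D\mathbb E\sum_{i\in S_j}\omega_i(g_i-v_i)^2\le C\sqrt{\frac{L+s_j^2H_j}{D}}\Big(s_j\|\mathbf 1_{S_j}\|_{(2)}+\frac{r^2}{s_j}\Big)+C\|\zeta''\mathbf 1_{S_j}\|_{(2)}^2.$$

We sum the three parts over $j$. By Cauchy–Schwarz, (6), Lemma 4(i) and (12), the first is at most

$$C\Big(\sum_j\frac{L+s_j^2H_j}{\lambda_j^2D}\Big)^{1/2}\|\lambda_\tau s_\tau\|_{(2)}\le C\delta V.$$

The second is at most $C\delta\sum_jr^2/s_j\le C\delta r$. The third is $C\|\zeta''\|_{(2)}^2\le C\delta^2$.

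**Step 4: Combining the bounds.** We have shown that $\mathcal Z\le C\delta V$. Also, $\|g\|_{(2)}^2\le r^2+\mathcal Z$. Thus $\mathcal Z\le C\delta(\sqrt{\mathcal Z}+r+\delta)$, which implies $\mathcal Z\le C(r\delta+\delta^2)$. ∎

### A.6 From squared norms to distances

We may assume $D\varepsilon^2\ge C_3\Lambda(\varepsilon)$ for a large constant $C_3$, since otherwise the claimed bound can be made at least 1. For every dyadic $r\in[\varepsilon,1]$ we have $\Lambda(r)\le\Lambda(\varepsilon)$, so Lemma 5 gives $\mathbb EZ_r\le r\varepsilon/4$.

By Lemma 1 and $|f_\theta|\le1$, we have $\nu f_\theta^4\le r^2\min\{1,r/r_*\}$ on $\Theta_r$. Talagrand's inequality now yields

$$\Pr[Z_r>r\varepsilon]\le\exp\Big(-cD\varepsilon^2\min\big\{\max(1,r_*/r),\ r/\varepsilon\big\}\Big).$$

Over the dyadic radii in $[\varepsilon,r_*]$, the ratios $r_*/r$ and $r/\varepsilon$ are geometric sequences bounded below by 1. These radii therefore contribute at most $Ce^{-cD\varepsilon^2}$ in total. The number of remaining radii is at most

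$$C\min\{d+R^2,\log(e/\varepsilon)\}\le C\Lambda(\varepsilon).$$

After decreasing $c$, we conclude that $Z_r\le r\varepsilon$ for all dyadic $r\in[\varepsilon,1]$, with probability at least $1-e^{-cD\varepsilon^2}$.

On this event, take any $\theta$ and let $r$ be the smallest of these radii with $r\ge\|f_\theta\|_2$. Either $\|f_\theta\|_2>r/2$ or $r<2\varepsilon$. In both cases,

$$\Big|\sqrt{\nu_Df_\theta^2}-\|f_\theta\|_2\Big|\le\min\Big\{\frac{r\varepsilon}{\|f_\theta\|_2},\ \sqrt{r\varepsilon}\Big\}\le2\varepsilon.$$

By (3), the distortion is at most $4\sqrt2\,\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ proves Theorem 1. ∎

## B Guarantees for the empirical embeddings

**Proof of Corollary 1.** Let $\hat\rho_j$ be the empirical measure of the samples for $\pi_j$. For rollouts, let it be the average of $(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{x_t}$ over the untruncated trajectories. Given the features and the past, $\hat\rho_j$ is an average of $n$ i.i.d. random probability measures with mean $\rho^{\pi_j}$. Since $0\le k\le1$, each centered summand has $\|\cdot\|_k\le\sqrt2$.

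For independent centered Hilbert-space vectors of norm at most $\sqrt2$, Theorem 3.5 of Pinelis (1994) shows that their average has norm at least $u$ with probability at most $2e^{-nu^2/4}$. Hence

$$\Pr\big[\mathrm{MMD}(\hat\rho_j,\rho^{\pi_j})\ge\varepsilon/4\big]\le2e^{-n\varepsilon^2/64}.\tag{13}$$

The event $\Delta_B<\varepsilon/2$ controls every pair $(\hat\rho_j,\hat\rho_l)$, however it depends on the features. Theorem 1, a union bound and the triangle inequality give the first claim.

As Hedayatian & Nikolaidis (2025) observe, $\|\phi\|\le\sqrt2$ controls the effect of truncation. It moves each embedding by at most $\sqrt2\gamma^{T+1}$, which gives the second claim. ∎

**Proof of (2).** Condition on the samples. Then $\|\phi_1-\phi_2\|^2$ is an average of $D$ i.i.d. variables in $[0,8]$ with mean $\mathrm{MMD}^2(\hat\rho_1,\hat\rho_2)$. The relative entropy between Bernoulli laws with means $p$ and $q$ is at least $(\sqrt p-\sqrt q)^2$. By the Chernoff–Hoeffding bound, the square roots of the average and of its mean differ by $\varepsilon/2$ or more with probability at most $2e^{-D\varepsilon^2/32}$. Now apply (13) to both policies. ∎

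## C Proof of Theorem 2

It suffices to take $\sigma=1$ and let $B$ be the unit ball.

### C.1 Arbitrary feature maps

Append the constant coordinate 1 to $\phi$, and let $\tilde\Phi$ be the resulting linear map on finitely supported signed measures. Write $\|\mu\|_1$ for the total variation mass. A nonzero $\mu\in\ker\tilde\Phi$ has total mass zero, so $2\mu/\|\mu\|_1=P-Q$ for two probability measures with equal embeddings. We therefore look for an element of the kernel with a large ratio $\|\mu\|_k/\|\mu\|_1$.

If $d$ is bounded in terms of $a$, then so is $D$. The kernel then contains a nonzero measure on $D+2$ equally spaced points of a diameter. Strict positive definiteness of the Gaussian kernel bounds its ratio below by a constant depending only on $a$. From now on, assume that $d$ is large in terms of $a$.

**Step 1: Test functions.** Let $m=8a$ and $s=\lceil C_4D/d\rceil$, with $C_4$ a large absolute constant. Then $s\le d^{2a}$. Call a tuple $S=(y_1,\dots,y_s)$ of unit vectors *good* if $|\langle y_i,y_j\rangle|\le d^{-1/4}$ for $i\ne j$. A uniformly random tuple is good with probability at least $1-2s^2e^{-\sqrt d/2}\ge1/2$.

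For a good $S$, the Gram matrix of the tensors $y_i^{\otimes m}$ has off-diagonal entries of size at most $1/s$, so its norm is at most 2. Therefore

$$F_S(x):=\sum_i\langle x,y_i\rangle^{2m}\le2\|x\|^{2m},\qquad\Big\|\sum_iy_i^{\otimes2m}\Big\|^2=\sum_iF_S(y_i)\le2s.$$

Let $G_S(x)=e^{-\|x\|^2/2}F_S(x)$. The expansion $\|\mu\|_k^2=\sum_l\frac1{l!}\big\|\int e^{-\|x\|^2/2}x^{\otimes l}d\mu\big\|^2$ gives

$$\Big|\int G_S\,d\mu\Big|\le\sqrt{2s\,(2m)!}\;\|\mu\|_k.\tag{14}$$

**Step 2: Many separated measures.** The function $F_S^{1/(2m)}$ is a 2-Lipschitz seminorm. Its mean on the sphere is at most

$$s^{1/(2m)}\sqrt{2m/d}\le d^{1/8}\sqrt{2m/d}\le1/4.$$

Concentration on the sphere shows that $F_S^{1/(2m)}(y)>1/2$ with probability at most $e^{-cd}$ for a uniform unit vector $y$. In particular, $\Pr[F_S(y)>1/4]\le e^{-cd}$.

Let $S'$ be a uniformly random tuple with empirical measure $\mu_{S'}$. Except with probability $2^se^{-cds/8}\le e^{-c'ds}$, at most $s/8$ of its points have $F_S>1/4$. In that case $\int F_S\,d\mu_{S'}\le1/2$. On the other hand, $\int F_S\,d\mu_S\ge1$.

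Choosing tuples one at a time, we obtain good tuples $S_1,\dots,S_N$ with $N\ge e^{c'ds}/2>21^{D+1}$ and

$$\int G_{S_i}\,d(\mu_{S_i}-\mu_{S_j})\ge e^{-1/2}/2>0.3\qquad(i<j).$$

**Step 3: A collision.** Give the range of $\tilde\Phi$ the seminorm $\|z\|=\inf\{\|\mu\|_1:\tilde\Phi\mu=z\}$. By volume comparison, its unit ball contains at most $21^{D+1}$ points at mutual distance at least $0.1$. Hence there are $i<j$ and $\mu'$ with $\|\mu'\|_1<0.1$ such that

$$\mu=\mu_{S_i}-\mu_{S_j}-\mu'\in\ker\tilde\Phi.$$

We have $\|\mu\|_1\le2.1$. Since $|G_{S_i}|\le2$ on $B$, we also have $\int G_{S_i}\,d\mu\ge0.1$. By (14), $\|\mu\|_k/\|\mu\|_1\ge c_a/\sqrt s$. As $s\le(C_4+1)\max\{1,D/d\}$, this proves (a). ∎

### C.2 Random Fourier features

Let $C_5$ be a large absolute constant. Part (a) covers $D<C_5d$, so assume $D\ge C_5d$.

Put $F(z,b)=2(\cos(z+b)-\cos b)^2$. This function and its first two derivatives in $z$ are bounded. For a standard Gaussian $z$,

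$$\mathbb E_z\,\partial_zF(z,b)=2(e^{-1/2}-e^{-2})\sin2b.$$

Let $W$ be the matrix with rows $w_i^T$. Define

$$\varsigma_i=\operatorname{sign}\sin2b_i,\qquad u=\varsigma/\sqrt D,\qquad\chi=\|W^Tu\|,\qquad x=W^Tu/\chi.$$

Given the phases, $W^Tu$ is a standard Gaussian vector independent of $(I-uu^T)W$. Thus, jointly with the phases, $(w_i^Tx)_i$ has the law of $(z_i+\varsigma_ih)_i$. Here $z\sim\mathcal N(0,I_D)$, $\chi$ and the phases are independent, and $h=(\chi-u^Tz)/\sqrt D$. In particular,

$$\mathbb Eh\ge\sqrt{d/(2D)},\qquad\mathbb Eh^2=(d+1)/D.$$

Let $\Gamma=\|\phi(x)-\phi(0)\|^2-\mathrm{MMD}^2(\delta_x,\delta_0)$. Since $\|x\|=1$, the second term equals $\mathbb EF(z_1,b_1)$. Taylor's formula gives $\Gamma=A_0+hA_1+O(h^2)$, where

$$A_0=\frac1D\sum_i\big(F(z_i,b_i)-\mathbb EF\big),\qquad A_1=\frac1D\sum_i\varsigma_i\,\partial_zF(z_i,b_i).$$

The mean of $A_0$ is zero, and the mean of $A_1$ is a positive absolute constant. Both variances are at most $C/D$. Therefore

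$$\mathbb E\Gamma\ge c\sqrt{d/D}-Cd/D\ge\frac c2\sqrt{d/D}$$

when $C_5$ is large. Also $|\Gamma|\le|A_0|+C|h|$, so $\mathbb E\Gamma^2\le Cd/D$.

The Paley–Zygmund inequality now gives $\Pr[|\Gamma|\ge c\sqrt{d/D}]\ge c$. The two distances whose squares define $\Gamma$ sum to less than 5, so $\Delta_B\ge|\Gamma|/5$. This proves (b). ∎
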